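# The exact memory cost of $L^p$ adaptive density estimation, for any number of passes

Claude

*Autonomous unpublished manuscript*

We determine, up to constant factors, how many bits a density estimate must keep in memory to attain the exact rates of global wavelet thresholding. Let $2\le p<\infty$ and $s_0>1/p$. Suppose that the $n$ observations are read $\ell$ times, and that the minimax $L^p$ rate is required on the compactly supported Besov classes $B_{spq}$ with $s\ge s_0$. The smallest expected memory on a non-degenerate class of regularity $s$ is then of order
$$n^{1/(1+2s)}+\frac{\log n}{\ell}\Big(n^{1/(1+2s)}+n^{(1-2/p)/(1+2s_0)}\Big).$$
A randomized global thresholding rule attains this order. The lower bound comes from a detection inequality in which the logarithm of the coin problem multiplies the polynomial bound of the needle problem. This inequality also gains a logarithmic factor in two multi-pass streaming lower bounds: for needles polynomially lighter than a point of the domain, and for high frequency moments of sufficiently long signed random streams.

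*Keywords:* adaptive estimation; Besov spaces; density estimation; global thresholding; memory constraints; needle problem

## 1. Introduction

The subject of this paper is the memory needed to estimate a density $f$ adaptively from independent observations $X_1,\dots,X_n$ which are read one after another, possibly several times.

Without a constraint on memory, adaptation to unknown regularity is well understood (Efromovich 1985; Lepskii 1991; Donoho *et al.* 1996). A particularly simple method is the global thresholding of Kerkyacharian, Picard and Tribouley (1996). It keeps a whole level $j$ of wavelet coefficients when an estimate of the energy
$$\Theta_j=\sum_k|\beta_{jk}|^p$$
exceeds $2^j/n^{p/2}$. These authors obtain the rate $n^{-sp/(1+2s)}$ for $\mathrm E\|\hat f-f\|_p^p$, for $p\ge2$ and $s>1/p$, with no logarithmic loss. They also stress the computational simplicity of the method. A direct implementation nevertheless maintains about $n$ coefficients, whereas about $n^{1/(1+2s)}$ are useful. We ask how far this can be improved while keeping the exact rate.

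The following calculation suggests the answer. The energy of level $j$ can reach the threshold through one coefficient of size $2^{j/p}n^{-1/2}$. Such a coefficient can be recognized from $n2^{-2j/p}$ observations, so one counter can inspect $2^{2j/p}$ positions during a pass. Deciding to discard the level in $\ell$ passes should therefore take $2^{j(1-2/p)}/\ell$ counters of $\log n$ bits each. We prove that, at the levels which determine the cost, this is correct up to constants, including the length of the counters.

More precisely, put
$$w_n(s,s_0,\ell)=n^{1/(1+2s)}+\frac{\log n}{\ell}\Big(n^{1/(1+2s)}+n^{(1-2/p)/(1+2s_0)}\Big).\tag{1}$$
For $2\le p<\infty$ and $s_0>1/p$, we construct an $\ell$-pass estimate which attains the exact rate for every $s\ge s_0$, with expected memory $O(w_n)$. It does not know $s$, the radius of the class or the size of the support. Conversely, every estimate with these rates needs memory of order $w_n$ on each non-degenerate class. The last term of (1) must be paid at each single density of the scale, however smooth.

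Thus adaptation costs only a constant factor in memory when $(1-2/p)(1+2s)\le1+2s_0$, and in particular when $p=2$. Otherwise it costs a power of $n$ for any fixed number of passes. On the whole scale $s>1/p$, the exponent of the last term becomes $(p-2)/(p+2)$. At this endpoint we determine only the exponent.

The closest statistical work concerns other settings. Quan and Lin (2022) study the memory of one-pass regression under quadratic loss. Szabó and van Zanten (2020) and Cai and Wei (2022) study adaptation with minimal communication between machines, and the former find different answers in $L^2$ and $L^\infty$.

The closest lower bounds come from the theory of data streams. In the *needle problem*, one must detect an atom of mass $\alpha$ planted in a uniform law. Improving on Lovett and Zhang (2023), Braverman *et al.* (2024) prove the memory bound $c/(\ell n\alpha^2)$. They show that it is attained in one pass on large domains when $\alpha\le(n\log^3n)^{-1/2}$. In the *coin problem*, one must compute the majority of $n$ fair bits. This takes $c\,\ell^{-1}\log n$ bits, and there are direct sum versions for several coins (Braverman, Garg and Woodruff 2020; Braverman *et al.* 2024).

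Our problem requires the product of these two bounds. A direct sum theorem does not give it, since only one of many coins is biased and its bias is far above the detection limit. Theorem 3 provides this product, for every number of passes.

Several tools are borrowed. The cut-and-paste inequality is due to Jayram (2009), and was combined with information inequalities by Braverman *et al.* (2016). Adding information over time scales is the idea of Braverman, Garg and Woodruff (2020). We connect the two by perturbing randomly chosen windows of the sample, in the spirit of random restrictions. In the upper bound, $\Theta_j$ is treated as a frequency moment (Alon *et al.* 1999). We combine precision sampling (Indyk and Woodruff 2005; Andoni *et al.* 2011) with sequential tests (compare Malloy and Nowak 2014).

## 2. Main results

### 2.1. SUMMARY

Section 2.2 defines the classes and the model of computation. The estimate and the theorems are in Section 2.3, and the supporting lemmas are in Section 2.4. Throughout, $2\le p<\infty$, logarithms are natural, and $c,C$ denote positive constants which never depend on $n$ or $\ell$.

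### 2.2. WAVELETS, BESOV CLASSES AND MEMORY

Let $\phi,\psi$ be a compactly supported scaling function and wavelet of class $\mathcal C^r$, $r\ge1$, generating an orthonormal basis. Write $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$, $\alpha_{0k}=\int f\phi_{0k}$ and $\beta_{jk}=\int f\psi_{jk}$.

**Lemma 1** (Meyer 1990). *For $1\le\pi\le\infty$, we have $\|\sum_k\lambda_k\psi_{jk}\|_\pi\le C2^{j(1/2-1/\pi)}\|\lambda\|_\pi$. The same holds for $\phi$.*

For $1/p<s<r+1$ and $1\le q\le\infty$, put
$$\|f\|_{spq}=\|\alpha_{0\cdot}\|_p+\big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j\cdot}\|_p\big)_{j\ge0}\big\|_q .$$
Let $\mathcal F_{spq}(M,B)$ be the set of densities supported in $[-B,B]$ with $\|f\|_{spq}\le M$. By Lemma 1 with $\pi=\infty$, this class is uniformly bounded and equicontinuous. We call it *non-degenerate* if it contains a density of norm less than $M$. The maximal risk is
$$R_n(\hat f;\mathcal F)=\sup_{f\in\mathcal F}\mathrm E_f\|\hat f-f\|_p^p .$$

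An *$\ell$-pass procedure* has states $S_0,\dots,S_{\ell n}$, which are finite binary strings. The string $S_0$ is empty, and
$$S_{an+i}=\Phi_{an+i}(S_{an+i-1},X_i,U_{an+i}),\qquad 0\le a<\ell,\quad1\le i\le n .$$
The $U$'s are independent uniform variables, independent of the sample. The maps $\Phi$ are arbitrary measurable maps, and may depend on $n$ and $\ell$. The output is a function of $S_{\ell n}$. When the observations have law $P$, the *memory* is
$$W(P)=\mathrm E_P\max_i\big(1+\text{length of }S_i\big).$$
We write $W(f)$ when $P$ has density $f$. A string of length $m$ has a prefix code of length $2m+1$. Hence every state has entropy
$$H(S_i)\le2W(P).\tag{2}$$

### 2.3. ESTIMATES AND RESULTS

The basic device is a *scan*. It has parameters $D\ge1$ and $t,h\in\mathbb N$, and a list of at most $h$ functions, which it examines one at a time. It reads $2h$ rounds of $t$ observations, and keeps the average of the current function over the observations read since that function became current. At the end of a round, if this average is at most $16D/\sqrt t$ in absolute value, the function is dismissed and the next one becomes current. The scan *raises an alarm* if its list is not exhausted after $2h$ rounds.

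Fix $s_0\ge1/p$. Let $j_1$ be the largest integer with $2^{j_1}\le n^{1/(1+2s_0)}$, and let $L=\lceil(\log n)^{2p}\rceil$. Let $g_{jk}$ be $\psi_{jk}$ rounded towards zero to a multiple of $n^{-2}$. We use three consecutive portions of the sample, each of size $n'=\lfloor n/3\rfloor$.

*First portion.* Let $\hat B$ be the least positive integer bounding all the $|X_i|$ in this portion. With $m=\lceil\log n\rceil$, form the histogram on $[-m,m]$ with bins of width $1/m$. Let $\hat D$ be one plus its maximum, rounded up.

For $0\le j\le j_1$, choose a set $K_j$ of $N_j$ consecutive integers containing every $k$ for which the support of $\psi_{jk}$ meets $[-\hat B,\hat B]$. By Bertrand's postulate, we can take $N_j$ prime with $2^j\le N_j\le C\hat B2^j$.

*Second portion.* If $N_j\le L$, put $\hat\eta_j=1$. Otherwise, draw independent uniform residues $b_1\ne0$ and $b_2$ modulo $N_j$. Give each $k\in K_j$ the rank $\rho(k)\in\{1,\dots,N_j\}$ congruent to $b_1k+b_2$. Run the following tests, all on this portion.

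1. For $a=L,2L,4L,\dots$ with $a<N_j$, put $h=\lceil a^{2/p}\rceil$ and $t=\lfloor n'/(2h)\rfloor$. Divide the functions $g_{jk}$ with $a<\rho(k)\le2a$ into at most $\lceil a/h\rceil$ lists of length at most $h$, and scan each list.
2. For $\rho(k)\le L$, compute the empirical means $\bar g_{jk}$. Raise an alarm if $L^{-1}\sum_{\rho(k)\le L}|\sqrt n\,\bar g_{jk}|^p>(2\kappa)^p$.

Here $D$ is the least integer such that $D\ge\hat D$ and $\|\psi_{jk}\|_\infty\le D\sqrt t$ in all the scans, and $\kappa=\kappa(D)$ is given by Lemma 4. Put $\hat\eta_j=1$ if some alarm is raised at level $j$, and $\hat\eta_j=0$ otherwise. If some $t$ is zero, we return $\hat f=0$. On a given class, this does not occur for large $n$.

*Third portion.* For each level with $\hat\eta_j=1$ and each $k\in K_j$, let $\hat\beta_{jk}$ be the empirical mean of $g_{jk}$, rounded towards zero to a multiple of $n^{-1/2}$. Define $\hat\alpha_{0k}$ in the same way, for the $\phi_{0k}$ whose supports meet $[-\hat B,\hat B]$. The estimate is
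$$\hat f=\sum_k\hat\alpha_{0k}\phi_{0k}+\sum_{j=0}^{j_1}\hat\eta_j\sum_{k\in K_j}\hat\beta_{jk}\psi_{jk}.$$

**Theorem 1.** *Let $s_0\ge1/p$. For every $\ell\ge1$, the estimate $\hat f$ is computed by an $\ell$-pass procedure depending only on $n,\ell,p,s_0$ and the basis. For every class $\mathcal F=\mathcal F_{spq}(M,B)$ with $s\ge s_0$ and $1/p<s<r+1$, there are $C,n_0$ such that, for $n\ge n_0$ and all $\ell$,*
$$R_n(\hat f;\mathcal F)\le Cn^{-sp/(1+2s)},\qquad \sup_{f\in\mathcal F}W(f)\le C\,w_n(s,s_0,\ell).$$

The lower bounds apply to all procedures, including those which know the class.

**Theorem 2.** *Let $1/p<s<r+1$, $\mathcal F=\mathcal F_{spq}(M,B)$ and $K>0$. Let $f_0\in\mathcal F$ satisfy $\|f_0\|_{spq}<M$. There are $c,n_0$ such that, for $n\ge n_0$ and all $\ell$, every $\ell$-pass estimate with $R_n(\hat f;\mathcal F)\le Kn^{-sp/(1+2s)}$ satisfies*
$$W(f_0)\ge c\,\frac{\log n}{\ell}\,n^{(1-2/p)/(1+2s)},\tag{3}$$
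$$\sup_{f\in\mathcal F}W(f)\ge c\Big(1+\frac{\log n}{\ell}\Big)n^{1/(1+2s)}.\tag{4}$$

Suppose that $1/p<s_0\le s$ and that $\mathcal F_{spq}(M,B)$ is non-degenerate. Consider an estimate attaining the rates on this class and on $\mathcal F_{s_0pq}(M,B)$. Since $\|f_0\|_{s_0pq}\le\|f_0\|_{spq}$, we can apply (3) at regularity $s_0$ and (4) at regularity $s$. Its maximal memory on the smoother class is therefore at least $c\,w_n(s,s_0,\ell)$. **Hence (1) is the exact order.**

Theorem 2 follows from the next result, which holds on any sample space.

**Theorem 3.** *For every $\delta\in(0,1)$ there are $c,n_0$ with the following property. Let $n\ge n_0$ and $0<\varepsilon\le(\log n)^{-4}$. Let $P$ be a probability, and let $u_1,\dots,u_N$ satisfy $|u_k|\le\varepsilon$ and $\int u_k\,dP=0$, with the sets $\{u_k\neq0\}$ disjoint. For an $\ell$-pass procedure, let $d_k$ be the total variation distance between the laws of $S_{\ell n}$ under $P$ and under $P_k=(1+u_k)P$. If $N^{-1}\sum_kd_k\ge\delta$, then*
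$$W(P)\ge c\,\frac{N^2}{\ell n\varepsilon^2}\log\frac1\varepsilon .$$

Only the memory under $P$ enters this bound. For $N=1$ and $\varepsilon\asymp n^{-1/2}$, it gives the order $\ell^{-1}\log n$ of the coin problem.

**Corollary 1.** *Fix $\gamma>0$, and let $n$ be large.*

*(a) Let $P$ be uniform on $\{1,\dots,N\}$, with $N\ge2$ and $0<N\alpha\le n^{-\gamma}$. Consider $\ell$-pass tests of $P$ against $(1-\alpha)P+\alpha\delta_k$, with $k$ drawn uniformly, whose two error probabilities are at most $1/3$. Every such test has*
$$W(P)\ge c\,\frac{\log n}{\ell n\alpha^2}.$$
*If also $\ell n\alpha^2\le1$ and $nN\alpha^2\ge C\log N$, a deterministic test attains this order of memory on every input.*

*(b) Let $p>2$ and $n=\lceil N^{1+2/p+\gamma}\rceil$. A stream of $n$ updates $(J_i,\zeta_i)\in\{1,\dots,N\}\times\{-1,1\}$ defines $x_k=\sum_{i:J_i=k}\zeta_i$. Suppose that an $\ell$-pass procedure approximates $\|x\|_p$ within a factor 2, with probability at least $2/3$, whenever the updates are independent and identically distributed. Then its memory under the uniform law is at least $c\,\ell^{-1}N^{1-2/p}\log N$.*

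The previous multi-pass bounds known to us are $c/(\ell n\alpha^2)$ and $c\,\ell^{-1}N^{1-2/p}$ (Braverman *et al.* 2024). For frequency moments, logarithmic factors were known for linear sketches and for one pass over very long adversarial streams (Andoni *et al.* 2013; Weinstein and Woodruff 2015).

### 2.4. BASIC INGREDIENTS OF THE PROOFS

The first three lemmas serve the upper bound. A scan spends about one round on each small coefficient, yet its false alarm probability is exponentially small. This avoids the logarithm that a union bound over fixed-length tests would cost.

**Lemma 2.** *Suppose that each function $g$ in a scan satisfies $\operatorname{Var}g(X_1)\le D$ and $\|g\|_\infty\le D\sqrt t$. Put $x=\sqrt t\max_g|\mathrm Eg(X_1)|$. If $x\le8D$, the probability of an alarm is at most $e^{-h}$. If $x\ge32D$, the probability of no alarm is at most $3e^{-x/(4D)}$.*

**Lemma 3.** *Let $N>L\ge2$, with $N$ prime, and let $\rho$ be the random ranking above. For real numbers $\theta_k$, put*
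$$\bar\Theta=\frac1N\sum_k|\theta_k|^p,\qquad V=\max\Big\{\frac1L\sum_{\rho(k)\le L}|\theta_k|^p,\ \max_{\rho(k)>L}\frac{|\theta_k|^p}{\rho(k)}\Big\}.$$
*Then, for $v>0$, $\mathrm P(V>v)\le2\bar\Theta/v$ and $\mathrm P(V\le v)\le8v/\bar\Theta$.*

**Lemma 4.** *Let $\|f\|_\infty\le D$ and $2^j\le n$. Put $z_k=\sqrt n(\bar g_{jk}-\mathrm E\bar g_{jk})$, where the mean is over $n'$ observations. There is $\kappa\ge1$, depending only on $D$, $p$ and the basis, such that $\mathrm E|z_k|^p\le\kappa^p$ and, for every set $K$ of $L$ indices,*
$$\mathrm P\Big(L^{-1}\sum_{k\in K}|z_k|^p>\kappa^p\Big)\le\exp(-L^{1/p}).$$
*The same holds for the rounded scaling functions.*

Lemma 4 is proved in the Appendix.

In the last two lemmas, the $X_i$ are independent but need not have the same law. Put
$$\xi_i=(X_i,U_i,U_{n+i},\dots,U_{(\ell-1)n+i}),\qquad Z_i=(S_i,S_{n+i},\dots,S_{(\ell-1)n+i}).$$
Let $\xi_i$ be constant for $i\notin\{1,\dots,n\}$. Put $Z_i=Z_0$ for $i<0$ and $Z_i=Z_n$ for $i>n$. Write $\xi_{(a,b]}=(\xi_i)_{a<i\le b}$. For $a\le b$ we have
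$$Z_b=\Psi_{ab}(Z_a,\xi_{(a,b]}),\tag{5}$$
where $\Psi_{ab}$ acts separately on each of the $\ell$ coordinates of $Z_a$.

**Lemma 5** (after Jayram 2009). *Let $a_0<\dots<a_m$, with $a_0\le0$ and $a_m\ge n$. Let $\Gamma_i\ge0$ be a function of $\xi_{(a_{i-1},a_i]}$ with mean one. Let $d$ be the total variation distance between the laws of $S_{\ell n}$ before and after the underlying probability is multiplied by $\prod_i\Gamma_i$. Then*
$$d^2\le4\sum_i\mathrm E\big(\mathrm E[\Gamma_i\mid Z_{a_{i-1}},Z_{a_i}]-1\big)^2 .$$

**Lemma 6.** *For integers $e$ and $x\ge0$, define the mutual information $G_e(x)=I(\xi_{(e-x,e]};Z_{e-x},Z_e)$. Then $0\le G_e(x)\le4\ell W$ and, for $0\le x\le y$,*
$$I(\xi_{(e-y,e-x]};Z_{e-y},Z_e)\le G_e(y)-G_e(x).$$
*In particular, $G_e$ is non-decreasing.*

Lemma 6 says that information about observations of different ages adds up within one budget. We shall use Lemma 5 to show that a successful procedure spends a fixed amount of this budget on each of about $\log(1/\varepsilon)$ dyadic ranges of ages.

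## 3. Proofs

### 3.1. PROOF OF LEMMA 2

Let $\bar g_i$ be the average of $g$ over $i$ rounds. For $y\ge6$, Bernstein's inequality gives
$$\mathrm P\big(\sqrt t\,|\bar g_i-\mathrm Eg|\ge y/2\big)\le2\exp\Big(-\frac{iy^2/4}{2D+2Dy/3}\Big)\le2e^{-iy/(4D)}.\tag{6}$$
Continue the scan on an infinite sample. Each function starts at a stopping time, and so is evaluated on fresh observations.

If $x\le8D$, then (6) with $y=16D$ shows that the number $T_g$ of rounds spent on $g$ satisfies $\mathrm P(T_g>i)\le2e^{-4i}$. Hence $\mathrm Ee^{2(T_g-1)}\le1+2\sum_{i\ge1}e^{-2i}\le e$. The $T_g$ are independent, and an alarm implies $\sum_g(T_g-1)>h$. This has probability at most $e^{-2h}e^h$.

If $x\ge32D$, a function attaining the maximum can be dismissed only if the event in (6) occurs with $y=x$ for some $i\ge1$. Summing over $i$ gives the second bound. □

### 3.2. PROOF OF LEMMA 3

Each rank is uniform. The first term in $V$ therefore has mean $\bar\Theta$, and $\sum_k\mathrm P(\rho(k)<|\theta_k|^p/v)\le\bar\Theta/v$. This proves the first inequality.

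Put $x_k=|\theta_k|^p/v$. On $\{V\le v\}$ we have $x_k\le\max(L,\rho(k))$ for all $k$, so we may assume that all $x_k\le N$. Define
$$Y_k=\frac{x_k}{L}1_{\{\rho(k)\le L\}}\ \text{ if }x_k\le L,\qquad Y_k=1_{\{\rho(k)<x_k\}}\ \text{ if }x_k>L .$$
Then $0\le Y_k\le1$ and $\mathrm EY_k\ge x_k/(2N)$. Moreover, $\sum_kY_k\le1$ on $\{V\le v\}$.

For $k\ne k'$, the pair $(\rho(k),\rho(k'))$ is uniform among pairs of distinct ranks. For non-increasing functions $F,F'$, it follows that
$$\operatorname{Cov}\big(F(\rho(k)),F'(\rho(k'))\big)=-\frac{\operatorname{Cov}\big(F(\rho(k)),F'(\rho(k))\big)}{N-1}\le0 .$$
Thus $\sum_kY_k$ has mean $\mu\ge\bar\Theta/(2v)$ and variance at most $\mu$. Chebyshev's inequality gives $\mathrm P(\sum_kY_k\le1)\le4/\mu$ if $\mu\ge2$. The same bound is trivial if $\mu<2$. □

### 3.3. PROOF OF LEMMA 5

Let $T=(Z_{a_0},\dots,Z_{a_m})$, and let $z=(z_0,\dots,z_m)$ be a possible value of $T$. Then
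$$\{T=z\}=\bigcap_{i=1}^m\big\{\Psi_{a_{i-1}a_i}(z_{i-1},\xi_{(a_{i-1},a_i]})=z_i\big\}.$$
One inclusion is (5). For the other, note that the first coordinate of $z_0$ is empty, and each later coordinate of $z_0$ is the preceding coordinate of $z_m$. It then suffices to follow the computation, block by block and pass by pass.

Given $T$, the blocks are therefore independent, and the law of block $i$ depends only on $(Z_{a_{i-1}},Z_{a_i})$. Put $\lambda_i=\mathrm E[\Gamma_i\mid Z_{a_{i-1}},Z_{a_i}]$. For every set $A$ of indices, we obtain $\mathrm E[\prod_{i\in A}\Gamma_i\mid T]=\prod_{i\in A}\lambda_i$. Hence $F_A=\prod_{i\in A}\sqrt{\lambda_i}$ is a unit vector of $L^2$. For disjoint $A,A'$ we have $\mathrm EF_AF_{A'}=\mathrm EF_{A\cup A'}$, and so
$$\|F_A-F_{A'}\|_2=\|F_{A\cup A'}-1\|_2 .$$

Adding factors equal to one, assume that $m$ is a power of two. For a partition $A_1,\dots,A_b$ of the indices, with $b$ even,
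$$\sum_{i<i'}\|F_{A_i}-F_{A_{i'}}\|_2^2\le b\sum_i\|F_{A_i}-1\|_2^2 .$$
A uniform perfect matching contains a given pair with probability $1/(b-1)$. We can therefore merge the sets in pairs so that $\sum_i\|F_{A_i}-1\|_2^2$ grows by a factor at most $b/(b-1)$.

Start from singletons and iterate. Since $\prod_{i\ge1}(1-2^{-i})^{-1}<4$, the full product $F$ satisfies
$$\|F-1\|_2^2\le4\sum_i\mathrm E(\sqrt{\lambda_i}-1)^2\le4\sum_i\mathrm E(\lambda_i-1)^2 .$$
Finally, $S_{\ell n}$ is a function of $T$, so $d\le\frac12\mathrm E|F^2-1|\le\|F-1\|_2$. □

### 3.4. PROOF OF LEMMA 6

By (2), $G_e(x)\le H(Z_{e-x})+H(Z_e)\le4\ell W$. Write $\xi'=\xi_{(e-y,e-x]}$ and $\xi''=\xi_{(e-x,e]}$. These are independent, so the chain rule gives
$$G_e(y)=I(\xi';Z_{e-y},Z_e)+I(\xi'';\xi',Z_{e-y},Z_e).$$
By (5), $Z_{e-x}$ is a function of $(\xi',Z_{e-y})$. The last term is therefore at least $G_e(x)$. □

### 3.5. PROOF OF THEOREM 1

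Let $\tau_n$ denote quantities which are $O(n^{-b})$ for every $b$, uniformly over $\mathcal F$.

*The first portion.* We always have $\hat B\le B+1$. The mass $\nu=\int_{|x|>\hat B}f$ satisfies $\mathrm P(\nu>x)\le(1-x)^{n'}$. By equicontinuity and Hoeffding's inequality, the histogram is uniformly within $1/2$ of $f$ with probability $1-\tau_n$. Hence, with probability $1-\tau_n$,
$$\|f\|_\infty\le\hat D\le\|f\|_\infty+3,\qquad\nu\le(\log n)^2/n .\tag{7}$$
The loss and the memory are always bounded by a fixed power of $n$. We may therefore condition on a first portion satisfying (7).

In each scan, $c\,na^{-2/p}\le t\le na^{-2/p}$. Since $s_0\ge1/p$, we have $2^{j(1+2/p)}\le n$ for $j\le j_1$. As $a\le C2^j$, this gives $t\ge c2^j$. Thus $D$ and $\kappa$ are bounded, and Lemmas 2 and 4 apply.

*The thresholding decisions.* At level $j$, put $\theta_k=\sqrt n\,\mathrm Eg_{jk}(X_1)$ and $\bar\Theta_j=N_j^{-1}\sum_{k\in K_j}|\theta_k|^p$. Suppose that $N_j>L$, and condition on the ranking.

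If $V\le1$, every scan has $x\le a^{-1/p}(2a)^{1/p}\le8D$ and $h\ge(\log n)^4$. The second test can raise an alarm only on the exceptional event of Lemma 4. The probability of any alarm is therefore $\tau_n$.

Suppose next that $V$ exceeds a large constant. If $V$ equals its first term, the second test raises an alarm with probability $1-\tau_n$. Otherwise, some scan has $x\ge cV^{1/p}$, and Lemma 2 applies. For every value of $V$, we conclude that
$$\mathrm P(\hat\eta_j=0\mid\rho)\le C\min(1,V^{-2})+\tau_n .$$
By Lemma 3, $\mathrm E\min(1,V^{-2})=\int_1^\infty2v^{-3}\mathrm P(V\le v)\,dv\le16/\bar\Theta_j$. Hence
$$\mathrm P(\hat\eta_j=1)\le2\bar\Theta_j+\tau_n,\qquad\mathrm P(\hat\eta_j=0)\le C/\bar\Theta_j+\tau_n .$$

Define $j_s$ by $2^{j_s}=n^{1/(1+2s)}$, and put $y_j=2^{-(j-j_s)(s+1/2)p}$. Since $|\theta_k-\sqrt n\beta_{jk}|\le n^{-3/2}$, the Besov condition gives $\bar\Theta_j\le Cy_j+Cn^{-3p/2}$. It follows that
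$$\mathrm P(\hat\eta_j=1)+\bar\Theta_j\,\mathrm P(\hat\eta_j=0)\le C\min(1,y_j)+Cn^{-3p/2}.\tag{8}$$
This also holds when $N_j\le L$, because then $j\le j_s$.

*The risk.* The third portion is independent of $\hat\eta_j$. Lemma 4 gives $\mathrm E|\hat\beta_{jk}-\beta_{jk}|^p\le Cn^{-p/2}$ on a retained level. By Lemma 1 and (8),
$$\Big(\mathrm E\Big\|\sum_{k\in K_j}(\hat\eta_j\hat\beta_{jk}-\beta_{jk})\psi_{jk}\Big\|_p^p\Big)^{1/p}\le C\min\big\{(2^j/n)^{1/2},2^{-js}\big\}+Cn^{-3/2}.$$
The omitted indices satisfy $\sum_{k\notin K_j}|\beta_{jk}|\le C2^{j/2}\nu$. Their contribution has norm at most $C\min\{2^{j(1-1/p)}\nu,2^{-js}\}$, which obeys the same bound by (7).

The scaling coefficients contribute $Cn^{-1/2}$, and the levels above $j_1$ contribute $C2^{-j_1s}\le C2^{-j_ss}$. Minkowski's inequality and two geometric sums give the announced risk.

*The memory.* Each scan and each running sum occupies $O(\log n)$ bits. The first portion, the residues $b_1,b_2$, the decisions and the tests of the second kind together occupy a power of $\log n$ bits. The total number of scans is at most
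$$C\sum_{j\le j_1}\sum_aa^{1-2/p}\le C2^{j_1(1-2/p)}+C(\log n)^2 .$$
By (8), and since $(s+1/2)p>1$, the expected number of coefficients computed on the third portion is at most $C2^{j_s}$.

A finished coefficient is stored through a self-delimiting code of the integer $\sqrt n\hat\beta_{jk}$, of length at most $C\log(2+\sqrt n|\hat\beta_{jk}|)$. By Jensen's inequality, the expected total length is at most
$$C\log n+C\sum_{j\le j_1}\mathrm P(\hat\eta_j=1)N_j\log\big(2+\kappa+\bar\Theta_j^{1/p}\big)\le C2^{j_s}.$$
Here we used (8) and $\sum_{j\le j_s}2^j(1+j_s-j)\le C2^{j_s}$.

For $\ell=1$, we process the three portions in order. For $\ell\ge2$, we distribute the scans evenly among the first $\lfloor\ell/2\rfloor$ passes, and the coefficients among the next $\lfloor\ell/2\rfloor$ passes. The estimate is unchanged. In both cases the powers of $\log n$ are absorbed by $2^{j_s}$, and $W(f)\le Cw_n(s,s_0,\ell)$. □

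### 3.6. PROOF OF THEOREM 3

Constants depend only on $\delta$. We may assume that $W(P)<\infty$.

*Step 1: reduction to independent cells.* Put $\Omega_k=\{u_k\ne0\}$ and $A=2/\delta$. At most $\delta N/2$ indices have $P(\Omega_k)>A/N$. Replace the corresponding $u_k$ by zero and their $\Omega_k$ by the empty set. The average of the $d_k$ is still at least $\delta/2$.

Pinsker's inequality gives $d_k^2\le An\varepsilon^2/N$, so $N\le Cn\varepsilon^2$. Let $\mathcal T$ be the set of powers of two in $[N\varepsilon^{-1/2},N\varepsilon^{-1}]$. For large $n$,
$$\max\mathcal T\le n,\qquad\operatorname{card}\mathcal T\ge c\log(1/\varepsilon).$$

Give observation $i$ the label $J_i=k$ if $X_i\in\Omega_k$, and $J_i=0$ if there is no such $k$. Since $\int u_k\,dP=0$, the vector $J$ of labels has the same law under $P$ and under every $P_k$. There is a value of $J$, of positive probability, with the following properties.

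(i) The average of the distances $d_k$, computed conditionally on $J$, is at least $\delta/4$.

(ii) The conditional memory under $P$ is at most $8W(P)/\delta$.

(iii) For all $k\ge1$ and $t\in\mathcal T$, any $t$ consecutive indices contain at most $2At/N$ labels equal to $k$.

Indeed, (i) has probability at least $\delta/4$, by convexity of total variation. Property (ii) fails with probability at most $\delta/8$. By Chernoff's bound and $t/N\ge(\log n)^2$, property (iii) fails with probability at most $2n^3\exp\{-(\log n)^2/3\}$.

From now on, expectations and informations are taken under $P$, conditionally on this value of $J$. The $X_i$ remain independent, and $\mathrm Eu_k(X_i)=0$. Alternative $k$ has density $\prod_i(1+u_k(X_i))$. Different $k$ involve disjoint sets of observations.

*Step 2: windows.* Fix $t\in\mathcal T$ and an offset $o\in\{0,\dots,t-1\}$. Put $v=2At\varepsilon^2/N$, so that $v\le2A\varepsilon$. For $e\in o+t\mathbb Z$, the window $(e-t,e]$ has likelihood ratio
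$$\Lambda_{ek}=\prod_{i\in(e-t,e]\cap[1,n]}(1+u_k(X_i)).$$
Let $\|Y\|_*=\inf\{b>0:\mathrm E\exp(Y^2/b^2)\le2\}$ be the sub-Gaussian norm. By (iii), $\log\Lambda_{ek}$ is a sum of at most $v/\varepsilon^2$ independent terms. Each is bounded by $2\varepsilon$ and has mean in $[-\varepsilon^2,0]$. Hoeffding's inequality gives $\|\log\Lambda_{ek}\|_*\le C\sqrt v$.

Let $\chi$ be the projection of $\mathbb R$ onto $[-1/40,1/40]$, and put
$$Y_{ek}=\chi(\Lambda_{ek}-1)-\mathrm E\chi(\Lambda_{ek}-1).$$
Since $|\chi(\lambda-1)|\le2|\log\lambda|$ for $\lambda>0$,
$$\mathrm EY_{ek}=0,\qquad|Y_{ek}|\le1/20,\qquad\|Y_{ek}\|_*\le C\sqrt v .\tag{9}$$
Also $\mathrm E\Lambda_{ek}=1$ and $\mathrm E\Lambda_{ek}^2\le\exp(v)$. By the Cauchy–Schwarz inequality,
$$\mathrm E|\Lambda_{ek}-1-Y_{ek}|\le2\,\mathrm E\big[|\Lambda_{ek}-1|1_{\{|\Lambda_{ek}-1|>1/40\}}\big]\le C\exp(-c/\varepsilon).$$
At most $n$ windows meet the sample. Replacing the density $\prod_e\Lambda_{ek}$ by $\prod_e(1+Y_{ek})$ therefore changes $d_k$ by at most $Cn\exp(-c/\varepsilon)$. This tends to zero, so the average distance remains at least $\delta/8$.

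*Step 3: random activation.* Let $\sigma_e$, $e\in o+t\mathbb Z$, be auxiliary independent Bernoulli variables of parameter $1/2$. Call a window *active* if $\sigma_e=1$. We have the exact identity
$$\prod_e(1+Y_{ek})=\mathrm E_\sigma\prod_e(1+2\sigma_eY_{ek}).$$
By (9), each product on the right is a probability density. Let $d_k(\sigma)$ be the corresponding distance for the final state. Convexity and Jensen's inequality give
$$(\delta/8)^2\le\frac1N\,\mathrm E_\sigma\sum_kd_k(\sigma)^2 .\tag{10}$$

Given $\sigma$, cut the integers at the right end of each inactive window. Each block has the form $(e-(g+1)t,e]$ and consists of $g\ge0$ active windows followed by one inactive window. A given pair $(e,g)$ occurs with probability $2^{-g-2}$. Its block meets the sample only if $1\le e\le(g+2)n$.

Consider such a block. Let $\Gamma_k$ be the product of the factors $1+2Y_{e'k}$ over its active windows, and put $Z=(Z_{e-(g+1)t},Z_e)$. We have $|\Gamma_k-1|\le2(1.1)^g\sum_{e'}|Y_{e'k}|$, so (9) gives
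$$\|\Gamma_k-1\|_*\le Cg(1.1)^g\sqrt v .$$

We use the transportation lemma (Boucheron *et al.* 2013, Lemma 4.18) in the following form. If $Y$ is centred under a law $\mu$, then its mean under any law $\mu'$ satisfies $(\mathrm E_{\mu'}Y)^2\le C\|Y\|_*^2\,\mathrm{KL}(\mu'\,\|\,\mu)$, the norm being taken under $\mu$. Applying this to the conditional laws of $\Gamma_k$ given $Z$, we get
$$\mathrm E\big(\mathrm E[\Gamma_k\mid Z]-1\big)^2\le Cg^2(1.21)^g\,v\,I(\Gamma_k;Z).$$
The variables $\Gamma_1,\dots,\Gamma_N$ are independent. Because the last window of the block is inactive, they are functions of $\xi_{(e-(g+1)t,\,e-t]}$. By Lemma 6,
$$\sum_kI(\Gamma_k;Z)\le I(\Gamma_1,\dots,\Gamma_N;Z)\le G_e((g+1)t)-G_e(t).$$
Apply Lemma 5 to each $d_k(\sigma)$, with the blocks that meet the sample, and substitute in (10). This yields
$$c\le\frac vN\sum_{g\ge1}g^2(0.605)^g\sum_{\substack{e\in o+t\mathbb Z\\1\le e\le(g+2)n}}\big[G_e((g+1)t)-G_e(t)\big].\tag{11}$$

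*Step 4: summation over scales.* The functions $G_e$ depend on neither $t$ nor $o$. Average (11) over the $t$ offsets. Using $v/t=2A\varepsilon^2/N$ and $g+1\le2^g$, we obtain
$$c\,\frac{N^2}{\varepsilon^2}\le\sum_{g\ge1}g^2(0.605)^g\sum_{e=1}^{(g+2)n}\big[G_e(2^gt)-G_e(t)\big].$$
Now sum over $t\in\mathcal T$. For fixed $e$ and $g$, the differences telescope, and their sum is at most $g\sup_xG_e(x)$. By Lemma 6 and (ii), this is at most $Cg\,\ell W(P)$. Consequently,
$$c\,\frac{N^2}{\varepsilon^2}\log\frac1\varepsilon\le n\ell W(P)\sum_{g\ge1}g^3(g+2)(0.605)^g .$$
The series converges, which proves the theorem. □

### 3.7. PROOF OF THEOREM 2

The density $f_0$ is continuous, so it is bounded away from zero on some interval. Put $\mu=M-\|f_0\|_{spq}$. Let $j$ be the largest integer for which $\Delta=\mu\|\psi\|_p2^{-js}$ satisfies
$$(\Delta/2)^p\ge4Kn^{-sp/(1+2s)}.\tag{12}$$
Then $2^j\asymp n^{1/(1+2s)}$. Choose $N\asymp2^j$ wavelets of level $j$ with disjoint supports in the interval. Multiply them by $\mu2^{-j(s+1/2-1/p)}$, and call the resulting functions $h_1,\dots,h_N$. They have integral zero, and
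$$\|h_k\|_{spq}=\mu,\qquad\|h_k\|_p=\Delta,\qquad\|h_k\|_\infty\le C2^{-j(s-1/p)}.$$

*Proof of (3).* For large $n$, each $f_0+h_k$ belongs to $\mathcal F$. By (12), the event $\{\|\hat f-f_0\|_p<\Delta/2\}$ has probability at least $3/4$ under $f_0$ and at most $1/4$ under $f_0+h_k$.

Apply Theorem 3 with $u_k=h_k/f_0$, $\delta=1/2$ and $\varepsilon=C2^{-j(s-1/p)}$. Since $s>1/p$, this $\varepsilon$ is of the order of a negative power of $n$. We obtain
$$\ell W(f_0)\ge c\,n^{-1}2^{j(2+2s-2/p)}\log n\ge c\,2^{j(1-2/p)}\log n .$$

*Proof of (4).* For $\omega\in\{0,1\}^N$, put $f_\omega=f_0+N^{-1/p}\sum_k\omega_kh_k$. These densities belong to $\mathcal F$, and are uniformly bounded away from zero on the interval. Let $\hat\omega_k\in\{0,1\}$ minimize the $L^p$ distance between $\hat f$ and $f_0+N^{-1/p}\hat\omega_kh_k$ on the support of $h_k$. Each error contributes at least $(\Delta/2)^p/N$ to the loss. By (12),
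$$\frac1N\sum_k\mathrm P_\omega(\hat\omega_k\ne\omega_k)\le\frac14\qquad\text{for every }\omega .\tag{13}$$

Let $d_k(\omega)$ be the distance between the laws of the final state at $\omega$ and at its neighbour in direction $k$. The two corresponding error probabilities sum to at least $1-d_k(\omega)$. Averaging (13), we find an $\omega$ with $N^{-1}\sum_kd_k(\omega)\ge1/2$. Theorem 3, with $u_k=\pm N^{-1/p}h_k/f_\omega$ and $\varepsilon=C2^{-js}$, gives
$$\ell W(f_\omega)\ge c\,n^{-1}2^{j(2+2s)}\log n\ge c\,2^j\log n .$$

Finally, draw $\omega$ uniformly. The coding argument for (2), Fano's inequality and (13) give
$$2\max_\omega W(f_\omega)\ge H(S_{\ell n})\ge\sum_kI(\omega_k;\hat\omega_k)\ge cN .$$
These two bounds prove (4). □

### 3.8. PROOF OF COROLLARY 1

Let $(J,\zeta,J')$ be uniform on $\{1,\dots,N\}\times\{-1,1\}\times\{1,\dots,N\}$, and put $u_k=\varepsilon\zeta1_{\{J=k\}}$.

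(a) Take $\varepsilon=2N\alpha$. Feed the test with $J$ if $\zeta=1$, and with $J'$ otherwise. Its input is uniform under the unperturbed law, and has law $(1-\alpha)P+\alpha\delta_k$ under alternative $k$. Theorem 3 with $\delta=1/3$ gives the lower bound.

For the upper bound, scan the functions $\sqrt N(1_{\{k\}}-1/N)$ in $\lceil N/h\rceil$ lists, with
$$D=2,\qquad t=\lceil2^{14}/(N\alpha^2)\rceil\ge N,\qquad h=\lfloor n/(2t)\rfloor .$$
The assumption on $nN\alpha^2$ ensures that $h\ge\log(3N)$. By Lemma 2, the probability of a false alarm is at most $Ne^{-h}\le1/3$. The list containing the needle has $x\ge64$, so it fails to raise an alarm with probability at most $3e^{-8}$. There are at most $1+C/(n\alpha^2)$ scans, each using $O(\log n)$ bits. Distributing them among the passes gives the result.

(b) Use the updates $(J,\zeta)$, and put $b=N^{1/p}\sqrt{n/N}$. Under the uniform law, Rosenthal's inequality gives $\|x\|_p\le C_1b$ with probability at least $0.9$. Take $\varepsilon=10C_1bN/n$, which is of order $N^{-\gamma/2}$.

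Under alternative $k$, the coordinate $x_k$ has mean $10C_1b$ and variance at most $n/N$. Hence $\|x\|_p\ge5C_1b$ with probability at least $0.9$ for large $N$. An approximation within a factor 2 separates these cases, so $d_k\ge1-2(1/3+0.1)=2/15$. Since $N^2/(n\varepsilon^2)\asymp N^{1-2/p}$, Theorem 3 applies and gives the claim. □

## Appendix: Proof of Lemma 4

We have $\mathrm Eg_{jk}(X_1)^2\le D$ and $\|g_{jk}\|_\infty\le C2^{j/2}$. Rosenthal's inequality gives
$$\mathrm E|z_k|^p\le C\big(D^{p/2}+D(2^j/n)^{p/2-1}\big)\le C .$$

We use the following consequence of the inequality of Bousquet (2002). Let $T=\sup_g\sum_{i\le n'}(g(X_i)-\mathrm Eg)$, over a countable class with $\operatorname{Var}g\le\sigma^2$ and $|g-\mathrm Eg|\le b$. Then, for $x>0$,
$$\mathrm P\big(T>2\mathrm ET+\sigma\sqrt{2n'x}+2bx\big)\le e^{-x}.$$
Take the functions $\sum_{k\in K}a_kg_{jk}$, with rational $a_k$ and $\|a\|_{p/(p-1)}\le1$. By duality,
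$$T=\frac{n'}{\sqrt n}\Big(\sum_{k\in K}|z_k|^p\Big)^{1/p},$$
so $\mathrm ET\le C\sqrt n\,L^{1/p}$. Since $p\ge2$, we have $\|a\|_2\le1$. The supports have bounded overlap, so we may take $\sigma^2=CD$ and $b=C\sqrt n$. The choice $x=L^{1/p}$ gives the result. The proof for the scaling functions is identical. □
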